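# How Greedy Can a Task Ordering Be in Continual Linear Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual linear regression with $T$ jointly realizable tasks, one pass in random order drives the average loss to zero, while one pass in greedy order can forget catastrophically. We determine where the transition occurs. Suppose a rule picks a task from the farthest $u$-fraction of the unseen tasks with probability $\Phi(u)$, where $\Phi$ is concave. We prove that, up to constant factors, its worst-case loss over all dimensions and ranks is $\exp\big(-\Theta\big(\int_{1/T}^1 du/\Phi(u)\big)\big)$. For example, taking the farthest of $b$ random candidates has worst-case loss $T^{-\Theta(1/b)}$, which vanishes exactly when $b=o(\log T)$. The key fact is that all models reachable in $k$ steps lie close to one subspace of dimension $\exp(O(\sqrt k\log T))$. This fact yields a second sharp threshold: a random reserve of $r$ tasks, learned last, protects every ordering of the other tasks if and only if $r\gg\sqrt T\log T$. Finally, a deterministic scheme that is greedy in hindsight repairs any ordering to the optimal loss $O(1/T)$.

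## 1 Introduction

A continual learner trains on tasks one after another, and the order affects how much it forgets. Experiments suggest placing dissimilar tasks next to each other [7, 8]. The strongest guarantees, however, are for random orderings [2–6].

Tsipory et al. [1] made this tension precise for linear regression. Greedily choosing the task farthest from the current model beats random selection in their experiments. Yet when each task is seen once, they prove that the greedy loss can stay constant as $T\to\infty$. They close by proposing probabilistic greedy rules as a way to obtain the advantages of both approaches.

Such rules are hard to analyze in a single pass. Proofs for random orderings use exchangeability, which is lost once the selection reacts to the model. We know of no dimension-independent guarantee, at general rank, for a single-pass rule that keeps reacting throughout training. Three questions arise:

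- *Which probabilistic greedy rules avoid catastrophic forgetting?*
- *How much of an ordering must be random for the rest to be chosen freely?*
- *Can a deterministic scheme attain the optimal rate?*

**Summary of contributions.**

1. We give a necessary and sufficient condition for a rank-based greedy rule to avoid catastrophic forgetting, and find its rate up to a constant in the exponent (Section 3).
2. Our upper bound covers every rule that is sufficiently spread out and makes progress, whatever heuristic guides it. It rests on a dimension reduction that holds for all orderings at once (Section 4).
3. We show that every deterministic myopic rule fails, and that our upper bound is false for general convex tasks (Sections 5.1 and 5.2).
4. We prove the threshold $\sqrt T\log T$ for hybrid orderings with a random reserve (Section 5.3).
5. We deterministically find a single-pass ordering with loss at most $8/T$, using $O(T^2)$ projections (Section 5.4).

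## 2 Setting and background: Continual regression as projections

There are $T\ge2$ tasks $(X_m,y_m)$ on $\mathbb R^d$. The dimension and the ranks are unrestricted. Throughout, $c$ and $C$ are positive absolute constants.

**Assumption 2.1 (Joint realizability).** The systems $X_mw=y_m$ have a common solution. We write $w_\star$ for the one of minimum norm and exclude the trivial case $w_\star=0$.

The learner starts at $w_0=0$. At step $t$ it trains to convergence on task $\tau(t)$, which projects $w_{t-1}$ onto that task's solution space [2]. An ordering is *single-pass* if $\tau$ is a permutation of $[T]$. With $R=\max_m\|X_m\|$, the average loss is
$$\mathcal L(w)=\frac1{T R^2\|w_\star\|^2}\sum_{m=1}^T\|X_mw-y_m\|^2 .$$
After a single pass, this is also the average forgetting. A rule forgets *catastrophically* if its worst-case expected loss does not tend to zero as $T\to\infty$.

**Geometric form.** Let $Q_m=X_m^+X_m$, $P_m=\mathbf I-Q_m$ and $z_t=(w_t-w_\star)/\|w_\star\|$. Then
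$$z_t=P_{\tau(t)}z_{t-1},\qquad \|z_0\|=1,\qquad \sum_{t=1}^T\|z_t-z_{t-1}\|^2=1-\|z_T\|^2 .$$
The distance from $z$ to task $m$ is $\|Q_mz\|$. For $A\subseteq[T]$, put
$$\ell_A(z)=\frac1{|A|}\sum_{m\in A}\|Q_mz\|^2,\qquad \ell=\ell_{[T]} .$$
We have $\mathcal L(w_t)\le\ell(z_t)\le1$.

Conversely, any orthogonal projections $Q_m$ and unit vector $z_0$ define tasks $X_m=Q_m$, $y_m=-Q_mz_0$. Their iterates are $w_t=z_t-z_0$, with $z_t=P_{\tau(t)}z_{t-1}$, and $\mathcal L(w_t)\ge\ell(z_t)$. So it suffices to study $\ell$, for both upper and lower bounds.

**Remark 2.2 (No ordering beats $1/T$).** As in [1, 2], take $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$ copies of two lines at angle $\theta$, where $\sin^2\theta=1/T$, and start on one of them. Every single-pass ordering ends on one of the lines with $\|z_T\|^2\ge(1-1/T)^T\ge1/4$. Hence $\ell(z_T)\ge1/(12T)$.

## 3 Probabilistic greedy orderings: Definition, intuition and main result

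**Definition 3.1 ($\Phi$-greedy ordering).** A *profile* is a concave nondecreasing function $\Phi:[0,1]\to[0,1]$ with $\Phi(0)=0$ and $\Phi(1)=1$. It may jump at $0$. At each step, the $\Phi$-greedy rule ranks the $n$ unseen tasks from farthest to nearest, breaking ties in any way. It selects rank $j$ with probability $\Phi(j/n)-\Phi((j-1)/n)$.

By concavity, $\Phi(u)\ge u$ and $\Phi(u)/u$ is nonincreasing. Random ordering is $\Phi(u)=u$. The Maximum Distance (MD) ordering of [1] is $\Phi=1$ on $(0,1]$. The *best-of-$b$* rule draws $b$ unseen candidates uniformly with replacement and learns the farthest. It is a single-pass version of the sampling Kaczmarz–Motzkin method [9].

**Intuition.** The unseen tasks defend the seen tasks that resemble them. Suppose a group of tasks stays at the top of the ranking. On the clock $s=\log(T/n)$, its share $u$ of the unseen tasks falls at an average rate of at most $\Phi(u)$. This suggests measuring the time needed to exhaust the group by
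$$\mathcal I_T(\Phi)=\int_{1/T}^1\frac{du}{\Phi(u)}\ \le\ \log T .$$
The longer this takes, the fewer tasks are left to overwrite what the group taught.

Let $\mathcal W_T(\Phi)$ be the supremum of $\mathbb E\,\mathcal L(w_T)$ under the $\Phi$-greedy rule, over all jointly realizable collections of $T$ tasks.

**Theorem 3.2 (The price of greed).** For every profile $\Phi$ and every $T\ge2$,
$$c\,e^{-2\,\mathcal I_T(\Phi)}\ \le\ \mathcal W_T(\Phi)\ \le\ C\,e^{-\mathcal I_T(\Phi)/30}.$$
In particular, a fixed profile avoids catastrophic forgetting if and only if $\int_0^1du/\Phi(u)=\infty$.

The upper bound follows from Theorem 4.2, and the lower bound is Proposition 5.2(i). Table 1 lists examples.

**Table 1: Worst-case single-pass loss, up to constant factors.**

| Rule | $\Phi(u)$ for $u>0$ | $\mathcal I_T(\Phi)$ | Loss |
|---|---|---|---|
| Best-of-$b$ | $1-(1-u)^b$ | $\frac{\log T}{b}+O(1)$ | $T^{-\Theta(1/b)}$ |
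| Uniform over the farthest $\alpha$-fraction | $\min(1,u/\alpha)$ | $\alpha\log T+O(1)$ | $T^{-\Theta(\alpha)}$ |
| MD with probability $\delta$, otherwise uniform | $\delta+(1-\delta)u$ | $\log\frac1{\delta+1/T}+O(1)$ | $(\delta+1/T)^{\Theta(1)}$ |
| Power-law priorities, fixed $0<a<1$ | $u^a$ | $\le\frac1{1-a}$ | constant |
| MD (first shown in [1]) | $1$ | $\le1$ | constant |

The first row uses $bu/(1+bu)\le1-(1-u)^b\le bu$.

**Corollary 3.3.** Best-of-$b$ avoids catastrophic forgetting if and only if $b=o(\log T)$.

So taking the farthest of 100 candidates at *every* step is asymptotically safe. Taking the farthest task at a random 1% of the steps is not.

## 4 Guarantees for adaptive orderings

### 4.1 Spread and progress suffice

Let $S_t$ be the set of tasks unseen after $t$ steps, and let $n_t=T-t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the first $t$ choices.

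**Definition 4.1.** Let $\Phi$ be a profile and $\gamma\in(0,1]$. A single-pass rule is *$(\Phi,\gamma)$-regular* if the following hold after every history of length $t<T$.

- **Spread:** $\mathbb P_t(\tau(t+1)\in A)\le\Phi(|A|/n_t)$ for all $A\subseteq S_t$.
- **Progress:** $\mathbb E_t\|z_{t+1}-z_t\|^2\ge\gamma\,\ell_{S_t}(z_t)$.

The rule may otherwise depend on the whole collection in any way.

**Theorem 4.2 (Dimension-independent bound).** Every $(\Phi,\gamma)$-regular rule satisfies
$$\mathbb E\,\mathcal L(w_T)\le\frac C\gamma\,e^{-\gamma\,\mathcal I_T(\Phi)/30}.$$

The $\Phi$-greedy rule is $(\Phi,1)$-regular, since its probabilities are nonincreasing in the rank. Ranking by residual instead of distance gives $\gamma=\kappa^{-2}$ when all nonzero singular values lie in $[R/\kappa,R]$. The theorem also covers *any* heuristic whose probabilities stay between $\gamma/n_t$ and $b/n_t$. Its expected loss is at most $C\gamma^{-1}T^{-\gamma/(30b)}$.

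The proof (Appendix B) has two parts. Progress makes the model settle while many tasks are still unseen. Spread keeps those tasks representative of the whole collection. The second part is the difficult one, because the model depends on which tasks were left unseen.

### 4.2 Why the dimension does not matter

Let $\mathcal Z_k$ be the set of all vectors $P_{m_s}\cdots P_{m_1}z_0$ with $s\le k$, repetitions allowed. A union bound over $\mathcal Z_k$ costs $k\log T$ in the exponent, which is useless when $k=T$. We replace $k$ by $\sqrt k$.

**Lemma 4.3 (Reachable models lie near one subspace).** For every $k\ge1$ and $\eta\in(0,1]$, there is a subspace $V$ with
$$\log\dim V\le C\sqrt{k\log(2/\eta)}\,\log T\qquad\text{and}\qquad \operatorname{dist}(z,V)^2\le\eta\quad\text{for all }z\in\mathcal Z_k .$$

Matrix concentration inside $V$ now controls all orderings simultaneously.

**Theorem 4.4 (A random subset validates every ordering).** Let $B$ be a uniformly random set of $r$ tasks, and let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, every $z\in\mathcal Z_k$ satisfies
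$$\ell(z)\le8\,\ell_B(z)+10\eta+C\,\frac{\sqrt{k\log(2/\eta)}\,\log T+\log(1/\delta)}r .$$

For instance, $B$ may be a replay buffer. If $r\gg\sqrt k\log T$, no sequence of $k$ steps can fit the buffer and forget the rest, even if it is chosen after seeing the buffer. Both proofs are in Appendix A.

## 5 Failure modes and remedies

### 5.1 A collection that punishes greed

**Example 5.1.** Split $[T]$ into nonempty sets $H$ and $H^c$. Take orthonormal vectors $e_m,f_m$ for $m\in[T]$, and let $z_0=T^{-1/2}\sum_me_m$.

- For $m\in H^c$, let $Q_m$ project onto $e_m-f_m$.
- For $m\in H$, let $Q_m$ project onto the span of $e_m$ and all $f_j$ with $j\in H^c$.

An unseen task in $H^c$ has squared distance exactly $1/(2T)$. An unseen task in $H$ has squared distance at least $1/T$, so $H$ always tops the ranking.

Learning $j\in H^c$ sets the $f_j$-coordinate to $1/(2\sqrt T)$, and only a task in $H$ resets it. If $N$ tasks come after the last task of $H$, then
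$$\ell(z_T)\ge\frac{|H|\,N}{4T^2}.\tag{1}$$

For MD and $|H|=\lfloor T/2\rfloor$, this is at least $1/18$. That recovers the catastrophic failure proved in [1], with a smaller constant. The same loss arises for the single-pass version of the randomized greedy rule of Bai and Wu [10]. That rule admits only tasks whose squared distance reaches the midpoint of the average and the maximum, so it too exhausts $H$ first.

Call a rule *myopic* if it sees only the residuals, gradients and prospective updates of all $T$ tasks at the iterates visited so far.

**Proposition 5.2 (Lower bounds).** In dimension $2T$, the worst-case expected loss is at least:

- (i) $c\,e^{-2\mathcal I_T(\Phi)}$ for the $\Phi$-greedy rule;
- (ii) $T^{-1/b}/49$ for best-of-$b$;
- (iii) $1/18$ for every deterministic myopic rule.

The proof is in Appendix C.

### 5.2 Progress and linearity are both needed

**Example 5.3 (Similar or dissimilar?).** Take $T-1$ copies of a line containing $z_0$, and one line at $45^\circ$ to it. Always learn the *nearer* of two random candidates. The odd line comes last with probability $\prod_{n=2}^T(1-n^{-2})\ge1/2$, and the loss is then $(T-1)/(4T)$.

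Thus preferring the more similar of two candidates is catastrophic, whereas preferring the less similar one gives polynomial decay.

Continual classification leads to projections onto polyhedra instead of subspaces [11]. For independent random orderings, the known rates in the two settings agree up to logarithms [6]. For adaptive orderings, subspaces and polyhedra behave very differently.

**Proposition 5.4.** For all large $T$ divisible by $3$, there are polyhedra $\mathcal C_1,\dots,\mathcal C_T$ containing $0$, a unit vector $z_0$, and a single-pass rule with all probabilities in $[1/(2n_t),2/n_t]$, such that successive projections give
$$\mathbb E\,\frac1T\sum_m\operatorname{dist}(z_T,\mathcal C_m)^2\ge c .$$

So no argument based on convexity alone can prove Theorem 4.2. The proof is in Appendix C.

### 5.3 Extension: Hybrid orderings with a random reserve

The hybrid scheme of [1] stays greedy while its steps exceed a threshold. The threshold that certifies their $O(1/\sqrt T)$ bound permits only $O(\sqrt T)$ greedy steps. These proportions can nearly be reversed if the random tasks are set aside in advance.

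Draw a uniformly random *reserve* $B$ of $r$ tasks. Learn the other tasks in any order, which may depend on $B$ and on the data. Then learn $B$ in uniformly random order.

**Theorem 5.5 (Reserve threshold).** Every such ordering satisfies
$$\mathbb E\,\mathcal L(w_T)\le C\,\frac{\sqrt T\log^{3/2}T}{r}.$$
The worst-case expected loss, over collections and over orderings of the other tasks, tends to zero if and only if $r/(\sqrt T\log T)\to\infty$.

For example, MD can choose 99% of the steps and still have loss $\widetilde O(1/\sqrt T)$. The proof is in Appendix D.

### 5.4 Extension: Greedy in hindsight

Proposition 5.2(iii) rules out deterministic myopic rules. A scheduler that can make trial runs escapes this barrier.

**Scheme 1 (Hindsight-greedy ordering).** Start from any single-pass ordering $\tau$, and repeat for at most $p$ rounds:

1. Train along $\tau$ from $w_0$. Let $\alpha_t$ be the length of step $t$.
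2. Let $\rho_t$ be the distance from the resulting $w_T$ to task $\tau(t)$.
3. Train from $w_T$ along the reverse of $\tau$. Let $\beta_t$ be the length of the step on task $\tau(t)$.
4. Find $t$ maximizing the score $\rho_t^2/2-3\alpha_t^2-\beta_t^2$. If the score is positive, move $\tau(t)$ to the end. Otherwise stop.

Output the evaluated ordering with the smallest $\sum_t\rho_t^2$.

**Theorem 5.6 (Optimal rate).** Scheme 1 uses at most $3Tp$ projections and outputs a single-pass ordering with
$$\mathcal L(w_T)\le\frac6T+\frac2p .$$
Its final distance to $w_\star$ is no larger than that of the initial ordering. Moreover, every single-pass ordering that minimizes $\|w_T-w_\star\|$ has loss at most $6/T$.

With $p=T$ the loss is at most $8/T$, matching Remark 2.2. The cost is $O(T^2)$ projections, as for MD itself. In [1], a deterministic $O(1/T)$ bound was obtained only for tasks of rank $d-1$. The proof is in Appendix E.

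## 6 Discussion and related work

**Task orderings in continual learning theory.** The projection viewpoint comes from Evron et al. [2]. For random orderings, dimension-independent bounds were proved in [3] and improved in [4]. With replacement, the optimal $O(1/k)$ rate is due to Dereziński and Dong [5], and Schliserman and Koren [6] obtained it for convex tasks up to logarithms. These orderings do not react to the model. The closest work is [1], whose three-dimensional example already makes greedy selection exhaust one group of tasks first. Example 5.1 uses the same mechanism.

**Randomized greedy selection.** Rank-based sampling is used for batch selection [12] and experience replay [13]. The Kaczmarz analyses in [9, 10] allow repetition and depend on condition numbers. For $\Phi(u)=\min(1,bu)$, our spread condition is the smoothness condition for adaptive adversaries in [14].

**Origins of the techniques.** Polynomials of degree about $\sqrt k$ that separate $0$ from $\{1,\dots,k\}$ are a classical tool. They appear in approximations of the OR function [15], in sequence reconstruction [16], and in approximations of products of projections for area laws [17]. Lemma 4.3 applies this idea to arbitrary noncommuting projections. Comparing with a past iterate, as in Lemma B.1, goes back to last-iterate analysis [18]. Deleting an update, as in Appendix E, is a standard stability argument (see [6]).

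**Limitations and future work.** Our results concern the worst case and are consistent with the empirical advantage of greedy orderings in [1]. The constants $2$ and $1/30$ in Theorem 3.2 do not match, and we do not know the exact exponent even for best-of-two. The lower bound in Theorem 5.5 orders the first phase adversarially, so MD might need a smaller reserve. Label noise is not covered.

## A Appendix to Section 4.2: Dimension reduction

**Proof of Lemma 4.3.** Let $D=\lceil\sqrt{(k+1)\log(1+1/\eta)}\rceil$ and
$$V=\operatorname{span}\{Q_{m_i}\cdots Q_{m_1}z_0:\ 0\le i\le D,\ m_1,\dots,m_i\in[T]\}.$$
Then $\dim V\le(T+1)^D$, as required. Fix $z=P_{m_s}\cdots P_{m_1}z_0$ with $s\le k$. If $D\ge k$, expanding $P_m=\mathbf I-Q_m$ shows that $z\in V$. So assume $D<k$.

*A generating polynomial.* Define
$$F(\lambda)=(P_{m_s}+\lambda Q_{m_s})\cdots(P_{m_1}+\lambda Q_{m_1})z_0=\sum_{j=0}^k\lambda^jv_j .$$
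Then $v_0=z$. For complex $\lambda$ with $|\lambda|=1$, every factor is unitary. Parseval's identity therefore gives $\sum_j\|v_j\|^2=1$.

Each factor also equals $\mathbf I+(\lambda-1)Q_m$. Hence, for $i\le D$,
$$F^{(i)}(1)=\sum_jj(j-1)\cdots(j-i+1)\,v_j\in V .$$
By linearity, $\sum_jq(j)v_j\in V$ for every real polynomial $q$ of degree at most $D$. If $q(0)=1$, Cauchy–Schwarz gives
$$\operatorname{dist}(z,V)^2\le\Big\|\sum_{j=1}^kq(j)v_j\Big\|^2\le\sum_{j=1}^kq(j)^2 .\tag{2}$$

*Choosing $q$.* Let $\Delta$ be the forward difference. For $0\le i<k$, the discrete Chebyshev polynomial $p_i(x)=i!\,\Delta^i\big[\binom xi\binom{x-k}i\big]$ has degree $i$. These polynomials are orthogonal on $\{0,\dots,k-1\}$, with squared norms [19, §2.8]
$$h_i=\frac{(k+i)!}{(2i+1)(k-i-1)!}.$$
At $x=-1$ only one term of the difference is nonzero, and $p_i(-1)=(-1)^i(k+i)!/k!$. Thus
$$\frac{p_i(-1)^2}{h_i}=a_{i+1}-a_i,\qquad\text{where}\quad a_i=\frac{(k+i)!\,(k-i)!}{(k!)^2}=\prod_{j=1}^i\frac{k+j}{k+1-j}.$$
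Applying $\log\frac{1+x}{1-x}\ge2x$ with $x=\frac{2j-1}{2k+1}$ gives $\log a_i\ge i^2/(k+1)$. Consequently,
$$K:=\sum_{i=0}^D\frac{p_i(-1)^2}{h_i}=a_{D+1}-1\ge\frac1\eta .$$
Take $q(j)=K^{-1}\sum_{i\le D}p_i(-1)p_i(j-1)/h_i$. Then $q(0)=1$, and orthogonality gives $\sum_{j=1}^kq(j)^2=1/K\le\eta$. Now apply (2). ∎

**Proof of Theorem 4.4.** We use the matrix Chernoff bound [20, Theorem 2.2]. Suppose positive semidefinite operators on $V$ have average $\mathbf I$ and norms at most $\Lambda$. Then a sum of $r$ of them, sampled without replacement, is $\succeq\frac r2\mathbf I$ except with probability at most $\dim V\cdot e^{-r/(8\Lambda)}$.

Take $V$ from Lemma 4.3, with orthogonal projection $\Pi$, and let $\mu=16\log(\dim V/\delta)/r$. We prove the theorem with last term $2\mu$. This is trivial if $\mu>1$, so assume $\mu\le1$.

On $V$, put $M=\frac1T\sum_m\Pi Q_m\Pi$ and
$$Y_m=(M+\mu\mathbf I)^{-1/2}(\Pi Q_m\Pi+\mu\mathbf I)(M+\mu\mathbf I)^{-1/2}.$$
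These have average $\mathbf I$ and norms at most $2/\mu$. So with probability at least $1-\delta$, every $v\in V$ with $\|v\|\le1$ satisfies $\ell(v)\le2\ell_B(v)+\mu$. For $z\in\mathcal Z_k$ and $v=\Pi z$,
$$\ell(z)\le2\ell(v)+2\eta\le4\ell_B(v)+2\mu+2\eta\le8\ell_B(z)+10\eta+2\mu .\qquad∎$$

## B Appendix to Section 4.1: The upper bound

Fix a $(\Phi,\gamma)$-regular rule, and let $U_t=\sum_{m\in S_t}\|Q_mz_t\|^2=n_t\,\ell_{S_t}(z_t)$.

### B.1 The model settles

**Lemma B.1.** We always have $\|z_T-z_t\|^2\le U_t$. For every integer $1\le n\le T/2$, there is a deterministic $t$ with $n_t>n$ and
$$\mathbb E\,U_t\le\frac3\gamma\Big(\frac nT\Big)^{\gamma/4}.$$

*Proof.* For $s>t$, write $P=P_{\tau(s)}$ and $Q=Q_{\tau(s)}$. The decomposition $z_s-z_t=P(z_{s-1}-z_t)-Qz_t$ is orthogonal, so
$$\|z_s-z_t\|^2=\|z_{s-1}-z_t\|^2-\|Q(z_{s-1}-z_t)\|^2+\|Qz_t\|^2 .$$
Summing over $s>t$ gives
$$\|z_T-z_t\|^2+\sum_{s>t}\|Q_{\tau(s)}(z_{s-1}-z_t)\|^2=U_t .$$
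This proves the first claim. Since $z_{s-1}-z_s=Q(z_{s-1}-z_t)+Qz_t$, it also gives $\sum_{s>t}\|z_s-z_{s-1}\|^2\le4U_t$.

Let $F_t=\mathbb E\sum_{s>t}\|z_s-z_{s-1}\|^2$, so that $F_0\le1$. By progress,
$$F_t-F_{t+1}\ge\frac{\gamma\,\mathbb EU_t}{n_t}\ge\frac{\gamma F_t}{4n_t}.\tag{3}$$
Hence $F_t\le\big(\frac{n_t+1}{T+1}\big)^{\gamma/4}$, and in particular $F_{T-2n}\le(3n/T)^{\gamma/4}$.

Sum the first inequality of (3) over the $n$ indices with $n<n_t\le2n$. One of them must have $\mathbb EU_t\le(2/\gamma)F_{T-2n}$. Finally, $2\cdot3^{1/4}<3$. ∎

### B.2 The unseen tasks stay representative

Extend $\Phi$ by $1$ on $[1,\infty)$. The integrals in this subsection are signed.

**Lemma B.2.** Let $1\le n<T$. There is $\varepsilon\le C\,T^{1/4}(\log T)^{3/4}/\sqrt n$ such that, with probability at least $1-1/T$, all $t\le T-n$ and all $z\in\mathcal Z_T$ with $\ell(z)>0$ satisfy
$$\int_{\ell_{S_t}(z)+\varepsilon}^{\ell(z)}\frac{du}{\Phi(u)}\le1+\log\frac Tn .$$

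*Proof.* Let $\bar Q_s=\mathbb E_{s-1}Q_{\tau(s)}$. For a vector $v$ with $\|v\|\le1$, let $A_\theta=\{m\in S_{s-1}:\|Q_mv\|^2>\theta\}$. Spread and Jensen's inequality give
$$\langle v,\bar Q_sv\rangle\le\int_0^1\Phi\Big(\frac{|A_\theta|}{n_{s-1}}\Big)d\theta\le\Phi\big(\ell_{S_{s-1}}(v)\big).\tag{4}$$
After each history, this holds for all such $v$ simultaneously. We may therefore apply it to a vector that depends on later choices.

*Concentration.* Take $V$ and $\Pi$ from Lemma 4.3 with $k=T$ and $\eta=T^{-2}$. They depend only on the collection. Consider the matrix martingale
$$M_t=\sum_{s=1}^t\frac{\Pi(Q_{\tau(s)}-\bar Q_s)\Pi}{n_s},\qquad t\le T-n .$$
Its increments have norms at most $1/n_s$, and $\sum_sn_s^{-2}\le2/n$.

The matrix Azuma inequality [21, Theorem 7.1] states that a symmetric martingale on $V$, started at zero and with increment norms at most $c_s$, satisfies
$$\mathbb P(\|M_t\|\ge a)\le2\dim V\cdot\exp\Big(-\frac{a^2}{8\sum_sc_s^2}\Big).$$
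Put $a=4\sqrt{\log(2T^2\dim V)/n}$. By a union bound, with probability at least $1-1/T$ we have $\|M_t\|\le a$ for all $t\le T-n$. Fix such an outcome and set $\varepsilon=2a+4/n$.

*Comparison.* Given $z\in\mathcal Z_T$, let $v=\Pi z$. Since $\|v-z\|\le1/T$, we have $|\ell_A(v)-\ell_A(z)|\le2/T$ for every nonempty $A$. Define
$$u_s=\ell_{S_s}(v),\qquad g_s=u_s+\langle v,M_sv\rangle+a+\frac2n .$$
Then $g_s\ge u_s+2/n$, $g_0\ge\ell(z)$ and $g_t\le\ell_{S_t}(z)+\varepsilon$.

We have $n_su_s=(n_s+1)u_{s-1}-\|Q_{\tau(s)}v\|^2$. Together with (4), this gives
$$g_s-g_{s-1}=\frac{u_{s-1}-\langle v,\bar Q_sv\rangle}{n_s}\ge-\frac{\Phi(u_{s-1})}{n_s}.$$
In particular, $g_s\ge u_{s-1}$. If $g_s<g_{s-1}$, then $\Phi\ge\Phi(u_{s-1})>0$ on $[g_s,g_{s-1}]$, so
$$\int_{g_s}^{g_{s-1}}\frac{du}{\Phi(u)}\le\frac1{n_s}.$$
If $g_s\ge g_{s-1}$, this inequality is trivial. Sum it over $s\le t$ and use $\sum_{s\le t}1/n_s\le1+\log(T/n)$. ∎

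### B.3 Deriving the bound

**Proof of Theorem 4.2.** Write $\mathcal I=\mathcal I_T(\Phi)\le\log T$. Since $\ell\le1$, we may assume that $\mathcal I$, and hence $T$, exceeds a large absolute constant.

Let $n=\lceil Te^{-2\mathcal I/15}\rceil$, so that $T^{13/15}\le n\le T/2$. Lemma B.2 then holds with
$$\varepsilon\le CT^{-11/60}(\log T)^{3/4}\le\tfrac12T^{-1/6}.$$
Lemma B.1 provides $t$ with $n_t>n$ and $\mathbb EU_t\le(4/\gamma)e^{-\gamma\mathcal I/30}$. By Markov's inequality,
$$\mathbb P\big(\ell_{S_t}(z_t)>\tfrac12T^{-1/6}\big)\le\frac8\gamma\,T^{-7/10}.$$

Suppose that this event does not occur and that the conclusion of Lemma B.2 holds. Let $y=\ell(z_t)$. Either $y\le T^{-1/6}\le e^{-\mathcal I/6}$, or
$$\int_{T^{-1/6}}^y\frac{du}{\Phi(u)}\le1+\frac{2\mathcal I}{15}.$$
The substitution $u=e^{-\theta}$ writes $\mathcal I$ as the integral of a nonincreasing function over $[0,\log T]$. Therefore $\int_{T^{-1/6}}^1du/\Phi(u)\ge\mathcal I/6$. In the second case, $\Phi(u)\ge u$ now gives
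$$\log\frac1y\ge\int_y^1\frac{du}{\Phi(u)}\ge\frac{\mathcal I}6-\frac{2\mathcal I}{15}-1=\frac{\mathcal I}{30}-1 .$$

In both cases $y\le e^{1-\mathcal I/30}$. Accounting for the exceptional events,
$$\mathbb E\,\ell(z_t)\le e^{1-\mathcal I/30}+\frac1T+\frac8\gamma T^{-7/10}\le\frac C\gamma e^{-\mathcal I/30}.$$
Finally, $\ell(z_T)\le2\ell(z_t)+2\|z_T-z_t\|^2\le2\ell(z_t)+2U_t$. Taking expectations completes the proof. ∎

## C Appendix to Sections 5.1 and 5.2: Lower bounds

**Proof of Proposition 5.2(i).** Write $\mathcal I=\mathcal I_T(\Phi)$. If $\Phi(2/T)<4/T$, then $\Phi(u)\le2u$ on $[2/T,1]$. Hence $e^{-2\mathcal I}\le2/T$, and Remark 2.2 suffices.

Otherwise, continuity gives $u_*\in[2/T,1/2]$ with $\Phi(u_*)=2u_*$. We have $\Phi(u)\ge2u$ below $u_*$, and $\Phi(u)\le2u$ above it. Define
$$G(u)=\int_0^u\frac{2\,dv}{\Phi(\max\{v,1/T\})},\qquad g(u)=\big(e^{-G(u)}-e^{-G(u_*)}\big)_+ .$$
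The function $G$ is concave, so $g$ is convex. Also $0\le g\le1$ and $G(1)\le2+2\mathcal I$.

Use Example 5.1 with $|H|=\lfloor u_*T/2\rfloor\ge u_*T/4$. Suppose $n$ tasks are unseen and a fraction $u>0$ of them lie in $H$. Then $u\ge1/T$, and the rule selects from $H$ with probability $\Phi(u)$.

If $u<u_*$, the next fraction $u'$ has mean $u-(\Phi(u)-u)/(n-1)$. The tangent inequality for $g$ gives
$$(n-1)\,\mathbb Eg(u')\ge(n-1)g(u)+e^{-G(u)}\,\frac{2(\Phi(u)-u)}{\Phi(u)}\ge n\,g(u).$$
If $u\ge u_*$, then $n\,g(u)=0$. Thus $n\,g(u)$, stopped when $H$ is exhausted and read as $0$ when $n=0$, is a submartingale. Its final value is at most $N$, so
$$\frac{\mathbb EN}T\ge g(u_*/2)\ge e^{-G(u_*)}\big(G(u_*)-G(u_*/2)\big)\ge\tfrac12e^{-G(u_*)}.$$
Moreover, $G(1)-G(u_*)\ge\log(1/u_*)$. By (1),
$$\mathbb E\,\ell(z_T)\ge\frac{u_*e^{-G(u_*)}}{32}\ge\frac{e^{-G(1)}}{32}\ge\frac{e^{-2-2\mathcal I}}{32}.\qquad∎$$

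**Proof of (ii).** Use Example 5.1 with $|H|=\lfloor T/2\rfloor$. Suppose $h\ge1$ tasks of $H$ and $l\ge1$ tasks of $H^c$ are unseen. The odds of selecting from $H$ are $(1+h/l)^b-1\ge bh/l$. Consider
$$Y=l\prod_{j=1}^h\Big(1+\frac1{bj}\Big)^{-1}.$$
Selecting from $H$ multiplies $Y$ by $1+1/(bh)$, and selecting from $H^c$ multiplies it by $1-1/l$. So $Y$, stopped at $h=0$, is a submartingale with final value $N$.

Hence $\mathbb EN\ge|H^c|\,e^{-(1+\log T)/b}$. By (1), $\mathbb E\,\ell(z_T)\ge T^{-1/b}/(18e)\ge T^{-1/b}/49$. ∎

**Proof of (iii).** With $z_0$ as in Example 5.1, first let every $Q_m$ project onto $e_m-f_m$. Let $H$ be the first $\lfloor T/2\rfloor$ tasks that the rule selects.

Now enlarge the range of each $Q_m$, $m\in H$, by all $f_j$ with $j\in H^c$. The iterates $z_0,\dots,z_{|H|}$ are orthogonal to these vectors. So the observations $Q_mz_s$ are unchanged for $s\le|H|$, and the rule again selects $H$ first. The calculation in (1) applies with $N=|H^c|$. ∎

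**Proof of Proposition 5.4.** Let $T=3p$ and $z_0=p^{-1/2}\sum_{i\le p}e_i$, with $e_i,f_i$ orthonormal. For each $i$ there is a pair of tasks $(i,\pm)$. Task $(i,\pm)$ projects the plane $\operatorname{span}\{e_i,f_i\}$ onto the line at angle $\pm30^\circ$ and fixes the other planes. If $(i,s)$ precedes $(i,-s)$, the two leave the $f_i$-coordinate at $-s\sqrt3/(8\sqrt p)$.

The other $p$ tasks are *tests*. Let $\theta=0.01$ and $a=\lceil\epsilon p\rceil$, where $\epsilon$ is a small absolute constant. For each set $A$ of $a$ tests, let $c_A=p^{-1/2}\sum_i\sigma_{A,i}f_i$, with independent uniform signs $\sigma_{A,i}$. Test $m$ is the polyhedron
$$\mathcal C_m=\{z:\ \langle c_A,z\rangle\le\theta\text{ for all }A\ni m\}.$$

The rule is uniform until it has seen $a$ tests. Call their set $A_*$. It then samples in proportion to weights, with weight $2$ for each task $(i,-\sigma_{A_*,i})$ and weight $1$ for all others.

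First let the tests act as the identity. A given pair is untouched when $A_*$ is determined with probability at least $1-2a/(p+1)\ge1/2$. Its favored task then comes first with probability $2/3$. The order within any other pair is independent of the signs. Therefore
$$\mathbb E\langle c_{A_*},z_T\rangle\ge\tfrac12\cdot\tfrac13\cdot\tfrac{\sqrt3}8>0.036 .$$

Given the trajectory and $A_*$, the signs for $A\ne A_*$ are still independent and uniform. The signs for $A_*$ are independent of the trajectory up to the time $A_*$ is determined. By Hoeffding's inequality, the probability that some test is violated when selected is at most $2T\binom pae^{-\theta^2p/2}$. This tends to zero for small $\epsilon$.

Outside that event, the true trajectory coincides with the one just analyzed. Each test in $A_*$ is then at distance at least $\langle c_{A_*},z_T\rangle-\theta$ from $z_T$. By Jensen's inequality, the expected loss is at least $(a/T)(0.02)^2$ for large $T$. Some fixed choice of signs achieves at least this average. ∎

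## D Appendix to Section 5.3: The reserve threshold

**Upper bound in Theorem 5.5.** A uniformly random single pass over $r$ jointly realizable tasks has expected normalized loss at most $C/\sqrt r$ [4]. Apply this conditionally on the first phase to get $\mathbb E\,\ell_B(z_T)\le C/\sqrt r$.

Whatever the first phase is, $z_T\in\mathcal Z_T$. Theorem 4.4 with $\delta=\eta$ gives
$$\mathbb E\,\ell(z_T)\le\frac C{\sqrt r}+11\eta+C\,\frac{\sqrt{T\log(2/\eta)}\,\log T+\log(1/\eta)}r .$$
Taking $\eta=1/T$ gives the stated rate. If $r/(\sqrt T\log T)\to\infty$, the right side tends to $11\eta$ for every fixed $\eta$. Hence the loss tends to zero.

**Lower bound in Theorem 5.5.** Fix $K\ge1$. We show that the worst-case loss is bounded below when $T$ is large and $1\le r\le K\sqrt T\log T$.

Let $D=\lceil4K\sqrt T\rceil$ and $J=\lfloor T/(7D)\rfloor$. Then $D/J=O(K^2)$ and $D!\ge(D/e)^D\ge4^r$.

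Take orthonormal vectors $e_v$, one for each word $v$ over $[D]$ with no repeated letter. Add an orthonormal vector $f_\sigma$ for each such word $\sigma$ of length $D$. Start at $z_0=e_\varnothing$. There are three kinds of tasks.

- **Controls.** For $a\in[D]$ and $j\in[J]$, there are three copies of task $(a,j)$. For every word $v$ without the letter $a$, it projects $\operatorname{span}\{e_v,e_{va}\}$ onto $\cos(\frac{j\pi}{2J})e_v+\sin(\frac{j\pi}{2J})e_{va}$. These planes are mutually orthogonal, and the task fixes their orthogonal complement.
- **One transfer task.** It projects each plane $\operatorname{span}\{e_\sigma,f_\sigma\}$ onto $e_\sigma+f_\sigma$ and fixes the complement.
- **Tests.** At least $T/2$ tasks remain. Split them into $2r$ groups, each of size at least $T/(8r)$. Since $D!\ge\binom{2r}r$, we can assign to each $\sigma$ a union $\mathcal T_\sigma$ of $r$ groups so that every such union occurs. For test $m$, let $Q_m$ project onto $\operatorname{span}\{f_\sigma:m\in\mathcal T_\sigma\}$.

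With probability at least $1-r/T-T(r/T)^3\to1$, the transfer task and some copy of every control lie outside $B$. Since $B$ meets at most $r$ groups, some $\sigma$ has $\mathcal T_\sigma\cap B=\varnothing$.

Order the tasks outside $B$ as follows. First learn the tests, which leave $z_0$ fixed. Next learn the controls of the letters $\sigma_1,\dots,\sigma_D$ in turn, each in increasing order of $j$. The iterate becomes $\lambda e_\sigma$, where
$$\lambda=\cos\Big(\frac\pi{2J}\Big)^{JD}\ge\exp\Big(-\frac{\pi^2D}{4J}\Big)\ge e^{-CK^2}.$$
Finally learn the transfer task, which sets the $f_\sigma$-coordinate to $\lambda/2$.

Every task in $B$ has $P_mf_\sigma=f_\sigma$, so this coordinate survives to the end. Since $|\mathcal T_\sigma|\ge T/8$, we get $\ell(z_T)\ge\lambda^2/32$. ∎

## E Appendix to Section 5.4: Greedy in hindsight

**Proof of Theorem 5.6.** Divide all lengths by $\|w_\star\|$, which does not affect the scheme. Relabel the tasks so that $\tau(t)=t$. Put $z=z_T$, $\delta_t=Q_tz_{t-1}$ and $A_t=P_T\cdots P_{t+1}$. Then $\alpha_t=\|\delta_t\|$ and $\rho_t=\|Q_tz\|$.

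The vectors $b_t=A_t^\top z$ satisfy $b_T=z$ and $b_{t-1}=P_tb_t$. They are the iterates of the reverse pass, so $\beta_t=\|Q_tb_t\|$. By Pythagoras,
$$\sum_t\alpha_t^2=1-\|z\|^2,\qquad\sum_t\beta_t^2\le\|z\|^2 .\tag{5}$$

Moving task $t$ to the end produces the final iterate $z'=P_t(z+A_t\delta_t)$. We have $\|A_t\delta_t\|\le\alpha_t$ and $\langle z,A_t\delta_t\rangle=\langle Q_tb_t,\delta_t\rangle\le\alpha_t\beta_t$. Therefore
$$\|z'\|^2=\|z+A_t\delta_t\|^2-\|Q_t(z+A_t\delta_t)\|^2\le\big(\|z\|^2+2\alpha_t\beta_t+\alpha_t^2\big)-\big(\tfrac12\rho_t^2-\alpha_t^2\big).$$
It follows that
$$\|z\|^2-\|z'\|^2\ge\tfrac12\rho_t^2-3\alpha_t^2-\beta_t^2 .$$
So each move decreases the squared final distance by at least its score. By (5), the average score is at least $\ell(z)/2-3/T$.

If no score is positive, then $\ell(z)\le6/T$. This applies to every distance-minimizing ordering, and whenever the scheme stops early.

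Otherwise the scheme makes $p$ moves, whose total decrease is at most $1$. One of the $p$ evaluated orderings then has $\ell(z)/2-3/T\le1/p$, which is the claimed bound. Each round uses $3T$ projections, and no move increases the final distance. ∎
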